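# Beating exhaustive search for some matrix classification problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing P-, P₀-, nondegenerate, column sufficient, and sufficient matrices is co-**NP**-complete, and the known tests for a matrix of order $n$ examine about $2^n$ or more principal submatrices in the worst case. We show that, for an integer matrix of encoding length $L$, each of these five classes can be recognized deterministically in time $2^{n-\Omega(n^{1/3})}L^{O(1)}$, using exponential memory. The same bound holds for counting principal minors by sign, for finding a largest principal minor, and for sparse least squares. The main tool is a point location theorem in the bit model. After preprocessing that is singly exponential in the number of variables, the sign vector of $m$ integer polynomials at an integer point of prescribed bit length can be located in a stored list. This takes time polynomial in the number of variables, the degree, the bit length, and $\log m$.

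**Key words.** P-, P₀-, sufficient, nondegenerate matrices – complementarity problems – principal minors – exact exponential algorithms – point location

## 1. Introduction

Much of the theory of the linear complementarity problem (LCP) is organized by matrix classes [9]. The P-matrices give a unique solution for every right-hand side, the nondegenerate matrices give finite solution sets, and the column sufficient matrices give convex solution sets. Sufficient matrices and P₀-matrices are the usual settings for interior-point and smoothing methods. To apply this theory to a given matrix, one must decide which classes contain it.

These decisions are hard. Co-**NP**-completeness was proved by Chandrasekaran et al. [7] for nondegenerate matrices and by Coxson [10] for P-matrices. Tseng [21] proved it for P₀-, column sufficient, semimonotone, strictly semimonotone, and R₀-matrices. Ma, Végh and Vladu [14] recently added the sufficient matrices.

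These results do not say whether one must go through all $2^n$ index sets. The recursive P-matrix test of Tsatsomeros and Li [20] takes $O(2^n)$ arithmetic operations, a constant number per principal minor. Rump [18] gave a test that may stop much earlier but has no better worst-case bound. He also showed that no principal minor can be omitted from the definition of a P-matrix. The tests for sufficiency [8, 22] run through principal submatrices or principal pivot transforms. To our knowledge, no superpolynomial improvement on $2^n$ was known for any of the five classes named in the abstract.

In this paper we obtain such an improvement. For integer matrices, all five classes can be recognized deterministically in time

$$2^{\,n-cn^{1/3}}L^{O(1)}, \tag{1}$$

where $L$ is the encoding length of the input and $c>0$ is a constant (Cors. 2 and 4). When $L$ is polynomial in $n$, the total work is smaller than the number of principal minors by a factor $2^{\Omega(n^{1/3})}$. Nothing is assumed about sparsity, rank, or conditioning. The algorithms use exponential memory, and the improvement is asymptotic. We do not obtain (1) for semimonotone, strictly semimonotone, or R₀-matrices.

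Once we have decided which of $n-k$ indices belong to a principal submatrix, the $2^k$ remaining minors are governed by a $k\times k$ Schur complement. We handle all of them at once by table look-up. A table of all possible Schur complements would be too large, because their entries can have more than $n$ bits. Rounding the entries would lose the signs of the small minors. The key part of the proof is Thm. 1, which overcomes this difficulty for an arbitrary family of integer polynomials.

For hyperplanes, point location in time polynomial in the dimension goes back to Meyer auf der Heide [16] and Meiser [15]. It does not help here, since the $2^k$ principal minors are linearly independent polynomials and linearizing them gives dimension $2^k$. For nonlinear polynomials, the data structure of Agarwal et al. [1] treats the dimension as a constant. Grigoriev [11] allows any dimension, but bounds only the number of branchings and not the cost of the arithmetic. Thm. 1 bounds the whole query time, for integer queries.

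Several ingredients come from earlier work. The plan of fixing most variables and tabulating the residual problems is used by Björklund et al. [5] for algebraic sums. Closest to our use of it is that of Bajpai et al. [4], who combine it with point location among hyperplanes to count the solutions of a polynomial inequality of constant degree on the Boolean cube. We also use the residue tables of Kedlaya and Umans [13], the sign sketches of Alon et al. [3], bucketing as in nearest neighbor search [12], and a variant of the perturbation in [21, Thm. 2]. The new step is to follow a vector of polynomial values through all scales of magnitude, staying inside one precomputed list and never writing the vector down.

Time is measured on a random access machine with logarithmic cost, and logarithms are to base 2. For vectors, $\operatorname{sgn}$ acts componentwise and $u\circ w$ is the componentwise product. We write $M_{JJ}$ for the principal submatrix indexed by $J$, with $\det M_{\emptyset\emptyset}=1$. For square matrices $A,B$ of the same order, $C_J(A,B)$ is the matrix whose $j$th column is that of $A$ if $j\in J$ and that of $B$ otherwise. Thus $\det C_J(M,I)=\det M_{JJ}$.

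## 2. Sign vectors of polynomials

We use two known facts.

**(F1)** [17, Prop. 4.1] Consider $m$ polynomials in $d$ variables, of degree at most $\Delta\ge2$, with integer coefficients of at most $b$ bits. They take at most $(m\Delta)^{O(d)}$ sign vectors on $\mathbb R^d$, and these can be listed in time $(m\Delta)^{O(d)}b^{O(1)}$.

**(F2)** [2] In time $m^{O(1)}$ one can construct a multiset $\Sigma$ of vectors in $\{-1,1\}^m$ such that the components of a uniformly chosen member are unbiased and 4-wise independent.

**Theorem 1.** *Consider integers $d\ge1$ and $m,\Delta,b\ge2$. Let $f=(f_1,\dots,f_m)$ consist of polynomials in $d$ variables, of degree at most $\Delta$, with integer coefficients of absolute value at most $2^b$. In deterministic time*
$$(dm\Delta b)^{O(d)} \tag{2}$$
*one can construct a list $\mathcal S\subseteq\{-1,0,1\}^m$ and tables with the following property. For every $x\in\mathbb Z^d$ with $\|x\|_\infty\le2^b$, the vector $\operatorname{sgn}f(x)$ occurs in $\mathcal S$. Its position can be computed from $x$ and the tables in deterministic time polynomial in $d$, $\Delta$, $b$, and $\log m$.*

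*Proof.* Call $x\in\mathbb Z^d$ admissible if $\|x\|_\infty\le 2^b$. Let
$$\eta:=7m,\qquad \beta:=\lceil\log m\rceil+d\lceil\log(\Delta+1)\rceil+b(\Delta+1).$$
Each $f_i$ has at most $(\Delta+1)^d$ monomials, so $\|f(x)\|_1\le2^\beta$ for admissible $x$.

*The list.* For $v\in\mathbb R^m$ and $c\in\mathbb Z^m$, define
$$\rho(v)_i:=\max\{-6\eta,\min\{6\eta,\lfloor v_i\rfloor\}\},\qquad
\tau(c)_i:=\begin{cases}\operatorname{sgn}c_i&\text{if }|c_i|\ge2\eta,\\0&\text{otherwise.}\end{cases}$$
Let
$$\mathcal C:=\{\rho(\lambda f(x)):\lambda\in\mathbb R,\ x\in\mathbb R^d\},\qquad \mathcal S:=\{\tau(c):c\in\mathcal C\}.$$
Taking $\lambda=0$ shows that $0\in\mathcal S$.

The vector $\rho(\lambda f(x))$ is determined by the signs of $\lambda f_i(x)-a$, where $1\le i\le m$ and $a$ is an integer with $|a|\le6\eta$. These are $O(m^2)$ polynomials of degree at most $\Delta+1$ in $d+1$ variables. By (F1), the number $K:=|\mathcal C|$ and the time needed to list $\mathcal C$ and $\mathcal S$ are bounded by (2).

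For $s\in\mathcal S$, let
$$Z(s):=\{i:s_i=0\},\qquad \mathcal C_s:=\{c\in\mathcal C:\tau(c)_i=s_i\text{ for all }i\notin Z(s)\}.$$

*The sketches.* We construct $\sigma^1,\dots,\sigma^\ell\in\{-1,1\}^m$, with $1\le\ell=O(\log(2K))$, such that the linear forms
$$\phi_{s,j}(v):=\sum_{i\in Z(s)}\sigma^j_iv_i$$
satisfy
$$|c_i-c'_i|\le2\max_j|\phi_{s,j}(c-c')|\qquad\forall s\in\mathcal S,\ \ c,c'\in\mathcal C,\ \ i\in Z(s). \tag{3}$$

Fix a nonzero $w\in\mathbb R^m$. Draw $\sigma$ uniformly from the multiset $\Sigma$ of (F2), and let $Y:=(\sigma^Tw)^2$. Then $\mathbb EY=\|w\|_2^2$ and $\mathbb EY^2\le3\|w\|_2^4$. The Paley–Zygmund inequality gives $\Pr[Y\ge\|w\|_2^2/4]\ge3/16$. Hence at least $3/16$ of the members of $\Sigma$ satisfy
$$\|w\|_\infty\le2|\sigma^Tw|. \tag{4}$$
This is also true for $w=0$.

Now consider the at most $K^3$ vectors $w$ obtained from a difference $c-c'$ by setting to zero the components outside some $Z(s)$. Repeatedly choose, by trying all of $\Sigma$, a member that satisfies (4) for at least $3/16$ of the vectors not yet served. One exists by averaging. After $O(\log(2K))$ choices all the vectors are served, and (3) holds. The work is polynomial in $K$ and $m$.

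*The first table.* For $s\in\mathcal S$ and $j\le\ell$, let $g_{s,j}(x):=\phi_{s,j}(f(x))$. This is an integer polynomial, and $|g_{s,j}(x)|\le2^\beta$ for admissible $x$. By Chebyshev's estimate, there is a bound $O(\beta)$ such that the primes below it have product greater than $2^{\beta+1}$.

For each such prime $p$, each $s$, and each $j$, tabulate $g_{s,j}$ modulo $p$ at all points of $\{0,\dots,p-1\}^d$. There are at most $K\ell\,O(\beta)^{d+1}$ entries, so the cost is bounded by (2). Given the position of $s$ and an admissible $x$, the Chinese remainder theorem then yields the exact integers $g_{s,1}(x),\dots,g_{s,\ell}(x)$ in time polynomial in $d$, $\beta$, and $\log K$.

*The second table.* Let
$$\kappa_s(v):=\big(\lfloor\phi_{s,j}(v)/m\rfloor\big)_{j=1}^{\ell}.$$
For every $s\in\mathcal S$, $c\in\mathcal C_s$, and $\epsilon\in\{-1,0,1\}^\ell$, store the position of $\tau(c)$ under the key
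$$(\text{position of }s,\ \kappa_s(c)+\epsilon).$$
If a key arises more than once, keep any one of its entries. Sort the table by key. It has at most $K^23^\ell=(2K)^{O(1)}$ entries, so the cost is again bounded by (2). This completes the preprocessing.

*Changing the scale.* Say that $s\in\mathcal S$ *fits* $v\in\mathbb R^m$ if
$$s_iv_i\ge\eta\quad\forall i\notin Z(s),\qquad\quad |v_i|\le3\eta\quad\forall i\in Z(s). \tag{5}$$

We claim the following. *If $v=\lambda f(x)$ and $s$ fits $v/2$, then the second table has an entry for $(s,\kappa_s(v))$, and the vector $s'$ to which it points fits $v$.*

Let $c:=\rho(v)\in\mathcal C$. For $i\notin Z(s)$ we have $s_iv_i\ge2\eta$. Since $\eta$ is an integer, this gives $s_ic_i\ge2\eta$. Thus $c\in\mathcal C_s$.

For $i\in Z(s)$ we have $|v_i|\le6\eta$, so $c_i=\lfloor v_i\rfloor$. Therefore
$$|\phi_{s,j}(v-c)|\le m\qquad\forall j. \tag{6}$$
It follows that $\|\kappa_s(v)-\kappa_s(c)\|_\infty\le1$, so the entry exists.

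The entry points to $s'=\tau(c')$ for some $c'\in\mathcal C_s$ with $\|\kappa_s(v)-\kappa_s(c')\|_\infty\le1$. Hence $|\phi_{s,j}(v-c')|\le2m$ for all $j$. Together with (6), this gives $|\phi_{s,j}(c-c')|\le3m$. By (3),
$$|v_i-c'_i|\le1+6m\le\eta\qquad\forall i\in Z(s). \tag{7}$$

We now check (5) for $s'$ and $v$.

- If $i\notin Z(s)$, then $s'_i=s_i$ because $c'\in\mathcal C_s$. So $s'_iv_i\ge2\eta$.
- If $i\in Z(s)$ and $s'_i\ne0$, then $s'_ic'_i\ge2\eta$. So (7) gives $s'_iv_i\ge\eta$.
- If $i\in Z(s)$ and $s'_i=0$, then $|c'_i|<2\eta$. So (7) gives $|v_i|\le3\eta$.

This proves the claim.

*The query.* Let $x$ be admissible. The zero vector fits $2^{-\beta}f(x)$. Let $t^*$ be the least integer with $2^{t^*}>3\eta$. Starting from $s=0$, apply the claim to $v=2^tf(x)$ for $t=-\beta+1,\dots,t^*$, replacing $s$ by $s'$ each time.

Since $\phi_{s,j}(v)=2^tg_{s,j}(x)$, the key is computed from the first table. The position of $s'$ is then found by binary search in the second table. Only positions in $\mathcal S$ are handled, never vectors of length $m$. There are $O(\beta+\log m)$ steps and $\log K=O(d\log(dm\Delta b))$, so the query time is as stated.

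The final $s$ fits $2^{t^*}f(x)$. If $s_i\ne0$, then $s_i=\operatorname{sgn}f_i(x)$ by (5). If $s_i=0$, then $|f_i(x)|<1$, so the integer $f_i(x)$ is zero. Hence $s=\operatorname{sgn}f(x)$. ∎

A table indexed by the query points themselves would have more than $2^{bd}$ entries. The point of (2) is that $2^b$ is replaced by a power of $b$. Here is a first consequence.

**Corollary 1.** *For integers $n,b\ge2$, tables depending only on $n$ and $b$ can be built in time $(2^nb)^{O(n^2)}$ with the following property. Given an $n\times n$ matrix $M$ and a vector $q$ with integer entries of at most $b$ bits, one can, in time polynomial in $n$ and $b$:*

*(a) decide whether $M$ is a P-, P₀-, R₀-, semimonotone, strictly semimonotone, column sufficient, or nondegenerate matrix;*

*(b) solve the LCP with data $M,q$, or report that it has no solution.*

*Proof.* Apply Thm. 1 to the $2^{O(n)}$ minors of $[M\ \,q]$, regarded as polynomials in $n^2+n$ variables. Their signs determine the set of sign vectors of the subspace
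$$\{(u,\ Mu+zq,\ z):u\in\mathbb R^n,\ z\in\mathbb R\}.$$
Indeed, Cramer's rule gives the sign vectors of minimal support, and all others are compositions of these [6, Ch. 3]. This set can be computed in time $2^{O(n)}$.

Each of the seven properties depends only on the signs of the minors or on the sign vectors of the pairs $(u,Mu)$; see the formulations in [21]. The LCP is solvable exactly when the subspace has a member $(u,w,z)$ with $u,w\ge0$, $u\circ w=0$, and $z>0$.

For each sign vector that the minors actually take, listed by (F1), store the seven answers and the sign vector of one LCP solution, if there is one. Given that sign vector, a solution is found by linear programming. ∎

## 3. P-, P₀-, and nondegenerate matrices

We now include the cost of building the tables. For a fixed positive integer $r$, consider the following counting problem.

SIGNCOUNT$_r$

*Instance:* Positive integers $n\le p$; pairs $(A^t,B^t)$, $t=1,\dots,r$, of $p\times p$ integer matrices; an affine map $h:\mathbb R^r\to\mathbb R^r$ with integer coefficients.

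*Question:* Let $D(J):=\big(\det C_J(A^t,B^t)\big)_{t=1}^r$. For each $j\in\{0,\dots,n\}$ and $\pi\in\{-1,0,1\}^r$, how many sets $J\subseteq\{1,\dots,n\}$ satisfy $|J|=j$ and $\operatorname{sgn}h(D(J))=\pi$? Exhibit one such set whenever there is one.

**Theorem 2.** *Fix $r$. For any integer $k$ with $1\le k\le n$, an instance of* SIGNCOUNT$_r$ *of encoding length $L$ can be solved deterministically in time*
$$2^{n-k}L^{O(1)}+(2^kL)^{O(k^2)}, \tag{8}$$
*with memory bounded by the second term. Consequently, it can be solved in time (1). All constants depend only on $r$.*

*Proof. Removing singular matrices.* Let $\mu\ge1$ be an integer bounding the absolute values of all matrix entries and all coefficients of $h$, chosen as small as possible. Let
$$\nu:=4r\mu\,2^p(p\mu)^p,\qquad \tilde A^t:=\nu A^t+I,\qquad \tilde B^t:=\nu B^t+I.$$
Define $\tilde D(J)$ from these matrices in the same way as $D(J)$.

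With $C:=C_J(A^t,B^t)$, we have $C_J(\tilde A^t,\tilde B^t)=\nu C+I$, and so
$$\tilde D_t(J)=\sum_{U\subseteq\{1,\dots,p\}}\nu^{|U|}\det C_{UU}.$$
This integer is congruent to 1 modulo $\nu$, hence nonzero. Since $|\det C_{UU}|\le(p\mu)^p$, we also have
$$|\nu^{-p}\tilde D_t(J)-D_t(J)|\le\frac{2^p(p\mu)^p}{\nu}=\frac1{4r\mu}.$$
Thus $h_l(\nu^{-p}\tilde D(J))$ is within $1/4$ of the integer $h_l(D(J))$, for each $l$. It follows that
$$\begin{aligned}h_l(D(J))>0&\iff2h_l(\nu^{-p}\tilde D(J))-1>0,\\ h_l(D(J))<0&\iff2h_l(\nu^{-p}\tilde D(J))+1<0.\end{aligned} \tag{9}$$

*Splitting the index set.* Let $F:=\{1,\dots,k\}$. Write $J=S\cup T$ with $S\subseteq\{k+1,\dots,n\}$ and $T\subseteq F$. For fixed $S$ and each $t$, let
$$G^t:=C_S(\tilde A^t,\tilde B^t),\qquad\delta_t:=\det G^t\ne0,\qquad X^t:=\big(\delta_t(G^t)^{-1}\tilde A^t\big)_{FF}.$$
The numbers $\delta_t$ and the entries of the matrices $X^t$ form an integer vector $x(S)$ with $d:=r(k^2+1)$ components. It can be computed in time $L^{O(1)}$.

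Comparing columns shows that
$$(G^t)^{-1}C_{S\cup T}(\tilde A^t,\tilde B^t)=C_T\big((G^t)^{-1}\tilde A^t,\,I\big).$$
Taking determinants gives
$$\tilde D_t(S\cup T)=\delta_t^{\,1-|T|}\det X^t_{TT}. \tag{10}$$

Now regard the $\delta_t$ and the entries of the $X^t$ as variables. Let $y_T$ be the vector whose $t$th component is the right-hand side of (10). For $T\subseteq F$ and $l\le r$, define
$$f_{T,l,\pm}:=\nu^p(\delta_1\cdots\delta_r)^{2k}\big(2h_l(\nu^{-p}y_T)\pm1\big).$$
These are $m:=2r\cdot2^k$ polynomials of degree at most $2rk+1$, with integer coefficients of $L^{O(1)}$ bits. They do not depend on $S$.

At $x(S)$, the factor $\nu^p(\delta_1\cdots\delta_r)^{2k}$ is positive. By (9) and (10), the vector $\operatorname{sgn}f(x(S))$ therefore determines $\operatorname{sgn}h(D(S\cup T))$ for every $T\subseteq F$, by a rule that does not depend on $S$.

*The algorithm.* Apply Thm. 1 to these polynomials, with $b=L^{O(1)}$ large enough to cover their coefficients and every $x(S)$. For each $s\in\mathcal S$, run through all $T\subseteq F$ and apply the rule just described. (Members of $\mathcal S$ on which the two tests in (9) conflict are never returned and may be skipped.) Record how many sets $T$ have each cardinality and each resulting sign vector $\pi$, together with one example of each kind. All this takes time $(2^kL)^{O(k^2)}$.

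Next run through the $2^{n-k}$ sets $S$. For each one, compute $x(S)$ and locate $\operatorname{sgn}f(x(S))$ in $\mathcal S$. Add the $(k+1)3^r$ recorded counts to the totals, shifting cardinalities by $|S|$, and keep the corresponding examples $S\cup T$. Each $S$ costs $L^{O(1)}$ time. This proves (8) and the memory bound.

*The choice of $k$.* Let $\gamma\ge1$ be a constant such that the second term of (8) is at most $(2^kL)^{\gamma k^2}$. Take
$$k:=\lfloor(n/(4\gamma))^{1/3}\rfloor.$$
If $k=0$ or $L>2^k$, then direct enumeration takes time $2^nL^{O(1)}\le2^{n-k}L^{O(1)}$. Otherwise, the second term of (8) is at most $2^{2\gamma k^3}\le2^{n/2}\le2^{n-k}$. In both cases we obtain (1). ∎

Exponential memory is needed only for the full saving. If $L$ is polynomial in $n$, then $k=\lceil\log^2n\rceil$ in (8) already saves a superpolynomial factor, with quasi-polynomial memory.

**Corollary 2.** *The numbers of positive, zero, and negative principal minors of each order of an $n\times n$ integer matrix can be computed in time (1). In particular, integer P-, P₀-, and nondegenerate matrices can be recognized in time (1), and a violating principal submatrix is found when the answer is no.*

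*Proof.* Apply Thm. 2 with $r=1$, $p=n$, $(A^1,B^1)=(M,I)$, and $h(y)=y$. The three classes consist of the matrices whose principal minors are, respectively, all positive, all nonnegative, and all nonzero. ∎

**Corollary 3.** *For integer data, each of the following can be done in time (1).*

*(a) Given $n\times n$ matrices $A,B$, decide whether the horizontal LCP*
$$Au-Bw=q,\qquad u\ge0,\quad w\ge0,\quad u\circ w=0$$
*has exactly one solution for every $q\in\mathbb R^n$.*

*(b) Given an $n\times n$ matrix and $j\le n$, find a largest principal minor of order $j$.*

*(c) Given a matrix $G$ with $n$ columns, a vector $y$, and $j\le n$, minimize $\|Gx-y\|_2$ over all real $x$ with at most $j$ nonzero components.*

*Proof.* (a) The property holds if and only if the determinants $\det C_J(A,B)$ are all positive or all negative [19]. This is decided by SIGNCOUNT$_1$.

(b) Use the pair $(M,I)$ with $h(y)=y-a$, and bisect on the integer $a$. Polynomially many calls suffice.

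(c) Let $\Gamma:=[G\ \,y]^T[G\ \,y]$. For $J\subseteq\{1,\dots,n\}$, let $D_1(J)$ and $D_2(J)$ be its principal minors indexed by $J$ and by $J\cup\{n+1\}$. They arise from the pairs $(\Gamma,I)$ and $(\Gamma,C_{\{n+1\}}(\Gamma,I))$.

Some optimal $x$ is supported on a set $J$ of linearly independent columns. For such a set, $D_1(J)>0$ and the least squared residual is $D_2(J)/D_1(J)$. The map $h(D)=(D_1,\ aD_1-a'D_2)$, with $a'>0$, tests whether some such ratio with $|J|\le j$ is at most $a/a'$. Distinct ratios differ by at least $2^{-L^{O(1)}}$, so bisection finds an optimal $J$ in polynomially many calls. Solving the normal equations on $J$ gives $x$. ∎

## 4. Column sufficient and sufficient matrices

Call $u$ a *violation* for $M$ if $u\circ Mu\le0$ and $u\circ Mu\ne0$. The matrix $M$ is column sufficient if it has no violation. It is row sufficient if $M^T$ is column sufficient, and sufficient if it has both properties. The signs of the principal minors do not determine these properties, so we need a further step.

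If $M_{JJ}$ is nonsingular, the principal pivot transform of $M$ on $J$ is
$$N:=-C_J(-M,I)^{-1}\,C_J(I,-M). \tag{11}$$
We allow $J=\emptyset$, which gives $N=M$. If $(u',w')$ is obtained from $(u,w)$ by exchanging $u_j$ and $w_j$ for all $j\in J$, then $w=Mu$ if and only if $w'=Nu'$. Since $u'\circ w'=u\circ w$, violations for $M$ correspond to violations for $N$.

We use three standard facts [9, Chs. 3 and 4]:

- A transform of a transform of $M$ is a transform of $M$.
- Transforms of P₀-matrices are P₀-matrices.
- A matrix $M$ is not a P₀-matrix if and only if some $u\neq0$ satisfies $u_i[Mu]_i<0$ whenever $u_i\ne0$.

The next lemma is a form of the order-two criterion of Cottle and Guu [8]. We include a proof of the form that we need.

**Lemma 1.** *For a real square matrix $M$, the following statements are equivalent:*

*(a) $M$ is column sufficient.*

*(b) $M$ is a P₀-matrix, and no principal pivot transform $N$ of $M$ has indices $i\ne j$ with*
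$$N_{ii}=0,\qquad N_{ij}=0,\qquad N_{ji}\ne0. \tag{12}$$

*Proof.* (a) ⇒ (b). By the third fact, $M$ is a P₀-matrix. Suppose (12) holds for a transform $N$. Let $u_j:=1$ and $u_i:=-(1+N_{jj})/N_{ji}$, with all other components zero. Then $[Nu]_i=0$ and $[Nu]_j=-1$. Thus $N$ has a violation, and so does $M$, a contradiction.

(b) ⇒ (a). Suppose $M$ has a violation. Among all transforms $N$ of $M$ and all violations $u$ for $N$, choose a pair for which the support $U$ of $u$ is smallest. Let $w:=Nu$, and partition $U$ into
$$U_0:=\{i\in U:w_i=0\},\qquad V:=\{i\in U:u_iw_i<0\}\ne\emptyset.$$

If $K\subseteq U$ meets $U_0$, then $N_{KK}$ is singular. Otherwise, pivoting on $K$ would replace $u_K$ by $w_K$ and give a violation of smaller support.

Let $i\in U_0$. Taking $K=\{i\}$ gives $N_{ii}=0$. Taking $K=\{i,j\}$ with $j\in U\setminus\{i\}$ then gives $N_{ij}N_{ji}=0$. Since (12) is excluded, $N_{ji}=0$.

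Hence the components of $u$ in $U_0$ contribute nothing to $w_V$, so $w_V=N_{VV}u_V$. As $u_iw_i<0$ for all $i\in V$, the matrix $N_{VV}$ is not a P₀-matrix. Then neither is $N$, contradicting (b) and the second fact. ∎

**Corollary 4.** *Column sufficient, row sufficient, and sufficient integer matrices of order $n$ can be recognized in time (1).*

*Proof.* By transposition, it suffices to treat column sufficiency. We may assume $n\ge3$. First test the P₀ property by Cor. 2. By Lemma 1, it remains to search for $J,i,j$ such that the transform on $J$ exists and satisfies (12).

Fix an ordered pair $i\ne j$ and one of the four possibilities for $J\cap\{i,j\}$. Renumber the indices so that $\{i,j\}=\{n-1,n\}$. Let $H(J):=C_J(-M,I)$. For $a,a'\in\{i,j\}$, let $H^{aa'}(J)$ be obtained from $H(J)$ by replacing its column $a$ with column $a'$ of $C_J(I,-M)$.

By (11) and Cramer's rule, the transform on $J$ exists and satisfies (12) if and only if
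$$\det H(J)\ne0,\qquad\det H^{ii}(J)=\det H^{ij}(J)=0,\qquad\det H^{ji}(J)\ne0. \tag{13}$$

In each of these four matrices, the last two columns are fixed. Each of the first $n-2$ columns is taken from $-M$ or from $I$, according to whether its index lies in $J$. Thus the existence of a set $J$ satisfying (13) is decided by one instance of SIGNCOUNT$_4$, with $n-2$ free indices, matrices of order $n$, and $h$ the identity. There are $4n(n-1)$ such instances, and Thm. 2 gives the bound (1). ∎

## 5. Further questions

We do not know whether (1) can be achieved for semimonotone, strictly semimonotone, and R₀-matrices, or for solving a general LCP. In these problems, the $n-k$ fixed indices leave behind $n-k$ linear inequalities. The residual problem then has on the order of $nk$ parameters instead of $k^2$, and the tables of Thm. 1 become too large.

For the classes treated here, the main question is whether time $(2-\varepsilon)^nL^{O(1)}$ is possible for some $\varepsilon>0$. It would also be of interest to obtain a superpolynomial saving with polynomial memory.

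## References

1. Agarwal, P.K., Aronov, B., Ezra, E., Zahl, J. (2021): Efficient algorithm for generalized polynomial partitioning and its applications. SIAM J. Comput. **50**, 760–787
2. Alon, N., Babai, L., Itai, A. (1986): A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583
3. Alon, N., Matias, Y., Szegedy, M. (1999): The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. **58**, 137–147
4. Bajpai, S., Krishan, V., Kush, D., Limaye, N., Srinivasan, S. (2022): A #SAT algorithm for small constant-depth circuits with PTF gates. Algorithmica **84**, 1132–1162
5. Björklund, A., Kaski, P., Williams, R. (2019): Generalized Kakeya sets for polynomial evaluation and faster computation of fermionants. Algorithmica **81**, 4010–4028
6. Björner, A., Las Vergnas, M., Sturmfels, B., White, N., Ziegler, G.M. (1999): Oriented Matroids, 2nd edn. Cambridge University Press, Cambridge
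7. Chandrasekaran, R., Kabadi, S.N., Murty, K.G. (1982): Some NP-complete problems in linear programming. Oper. Res. Lett. **1**, 101–104
8. Cottle, R.W., Guu, S.-M. (1992): Two characterizations of sufficient matrices. Linear Algebra Appl. **170**, 65–74
9. Cottle, R.W., Pang, J.-S., Stone, R.E. (1992): The Linear Complementarity Problem. Academic Press, New York
10. Coxson, G.E. (1994): The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178
11. Grigoriev, D. (2000): Topological complexity of the range searching. J. Complexity **16**, 50–53
12. Indyk, P., Motwani, R. (1998): Approximate nearest neighbors: towards removing the curse of dimensionality. In: Proc. 30th ACM Symposium on Theory of Computing, pp. 604–613
13. Kedlaya, K.S., Umans, C. (2011): Fast polynomial factorization and modular composition. SIAM J. Comput. **40**, 1767–1802
14. Ma, H., Végh, L.A., Vladu, A. (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815
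15. Meiser, S. (1993): Point location in arrangements of hyperplanes. Inform. Comput. **106**, 286–303
16. Meyer auf der Heide, F. (1984): A polynomial linear search algorithm for the $n$-dimensional knapsack problem. J. ACM **31**, 668–676
17. Renegar, J. (1992): On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symbolic Comput. **13**, 255–299
18. Rump, S.M. (2003): On P-matrices. Linear Algebra Appl. **363**, 237–250
19. Sznajder, R., Gowda, M.S. (1995): Generalizations of P₀- and P-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695–715
20. Tsatsomeros, M.J., Li, L. (2000): A recursive test for P-matrices. BIT **40**, 410–414
21. Tseng, P. (2000): Co-NP-completeness of some matrix classification problems. Math. Program. **88**, 183–192
22. Väliaho, H. (1996): Criteria for sufficient matrices. Linear Algebra Appl. **233**, 109–129
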